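\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathds 1}
\newcommand{\U}{\mathcal U}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal deviation exponents for segment signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A segment $G$ of $[0,1]$ is observed through $n$ noisy values of its indicator function, on a regular or a uniform random design. Brunel proved exponential deviation inequalities for the Nikodym error of segment-valued estimators of $G$. We find the best exponent in such inequalities, allowing polynomial prefactors, when the noise is Gaussian with variance $\sigma^2$. On the regular design, least squares has exponent $1/(8\sigma^2)$, the best segment-valued estimator has exponent $1/(6\sigma^2)$, and the best estimator made of at most $j$ segments has exponent $j/((4j+2)\sigma^2)$. Thus no bounded number of segments reaches the two-point bound $1/(4\sigma^2)$, although $G$ is a single segment. We also give the exact exponents for the random design. When $G$ is a union of at most $k$ segments, we find the exact exponent for $j\geq 2(2k-1)^2$, and we show that for $j=k$ no estimator improves on the exponent of least squares by more than a factor $1+1/(2k)$.
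\end{abstract}

\begin{quote}\small
\textbf{Résumé.} Nous calculons le meilleur exposant dans les inégalités de déviation pour l'estimation d'un segment, sous un bruit gaussien et à un facteur polynomial près. Cet exposant dépend du nombre de composantes de l'estimateur. Sur une grille régulière, il vaut $j/((4j+2)\sigma^2)$ pour $j$ composantes, contre $1/(8\sigma^2)$ pour les moindres carrés.
\end{quote}

\section{Introduction}

\subsection{Deviation inequalities in the change-point problem}

Brunel \cite{Bru18} studies the model
\begin{equation}\label{model}
Y_i=\one(X_i\in G)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $G\subseteq[0,1]$ is an unknown segment, whose endpoints are two change-points. The errors $\xi_i$ are i.i.d., independent of the design, and subgaussian:
\begin{equation}\label{subg}
\E[e^{u\xi_1}]\leq e^{\sigma^2u^2/2},\qquad u\in\R.
\end{equation}
The design is of one of two kinds:
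\begin{itemize}
\item[(DD)] $X_i=i/n$;
\item[(RD)] $X_1,\dots,X_n$ are i.i.d.\ and uniform on $[0,1]$.
\end{itemize}
An estimator, in that paper, is a random segment, and its error is the length of its symmetric difference with $G$. The minimax rate is $(\ln n)/n$ for Gaussian noise, and it improves to $1/n$ if $|G|\geq\mu$ for a fixed $\mu>0$.

The upper bounds come from deviation inequalities. By \cite[Theorem 6]{Bru18}, which builds on \cite{Bru13}, the least squares estimator $\hat G_n$ satisfies
\begin{equation}\label{brunel}
\PP_G\big[n|\hat G_n\triangle G|\geq x\big]\leq C_1n^4e^{-C_2x}.
\end{equation}
For $|G|\geq\mu$, a two-step estimator has a tail bound whose main term is of order $e^{-\mu x/(256\sigma^2)}$ under (DD) and $e^{-c\sqrt x}$ under (RD) \cite[Theorems 9 and 10]{Bru18}. We ask how far these inequalities can be improved. The exponent $C_2$ in \eqref{brunel} is the quantity of interest, because the error guaranteed with probability $1-\delta$ is about $\ln(1/\delta)/(C_2n)$ when $\delta$ is very small.

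Localization of several change-points is well understood up to constant factors; see \cite{FMS14,WYR20} and in particular \cite{VFLR23}, which gives exponential tails with unspecified numerical constants. For a single change-point, the minimax large deviation risk was studied by Korostelev \cite{Kor97}, and finite sample lower bounds in terms of the Chernoff information are proved in \cite{YCSG26}. Puhalskii and Spokoiny \cite{PS98} reduce minimax large deviation risks, in great generality, to deterministic variational problems. To our knowledge, that problem has not been solved for segments.

Comparing two hypotheses shows that the exponent is at most $1/(4\sigma^2)$ under (DD) with Gaussian noise. Three hypotheses give a smaller bound. Take three consecutive blocks of $L$ observations, and let $G$ be the first block, the last block, or the union of all three. Under each hypothesis, with probability $e^{-L/(3\sigma^2)+o(L)}$, the data look as if the means on the blocks were $2/3,1/3,2/3$. The union of the two outer blocks is at distance $L/n$ from each hypothesis, but it is not a segment. Every segment is at distance at least $2L/n$ from one of them. So a segment-valued estimator has exponent at most $1/(6\sigma^2)$.

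We prove that this value is attained, and we determine the gain from each further segment allowed in the estimator. Gaps between estimators that stay in the model and estimators that may leave it are known in other problems, such as the approximation factor in density estimation \cite{BKM19} and the sample complexity of classification, where they are related to Helly numbers \cite{BHMZ20}.

\subsection{Definitions and notation}

Let $\mathcal S$ be the class of closed segments of $[0,1]$, let $\mathcal S(\mu)$ be the class of those of length at least $\mu$, and let $\U_k$ be the class of unions of at most $k$ segments, including the empty set. We use Model \eqref{model} for all $G\in\U_k$. Condition \eqref{subg} is always assumed. The noise is called Gaussian if $\xi_1\sim\mathcal N(0,\sigma^2)$. We write $a_n\ll b_n$ if $a_n/b_n\to0$. The letter $C$ denotes constants that depend only on $\sigma$ and on the integers $k,j$ below, unless stated otherwise.

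A sequence of estimators $\hat H_n$ \emph{achieves the exponent} $c$ on a class $\mathcal C$ if, for some constants $B$ and $b$,
\begin{equation*}
\sup_{G\in\mathcal C}\PP_G\big[n|\hat H_n\triangle G|\geq x\big]\leq Bn^be^{-cx}\qquad\text{for all }n\geq1,\ x\geq0.\tag{$*$}
\end{equation*}
For Gaussian noise, $\mathcal E_j(\mathcal C)$ is the supremum of the exponents achieved by estimators with values in $\U_j$, and $\mathcal E_\infty(\mathcal C)$ is the supremum over all set-valued estimators. The setting of \cite{Bru18} is $j=1$.

For $t\in[0,1]$, set
\[
\kappa(t)=\frac{t(1-t)}{2\sigma^2}\quad\text{under (DD)},\qquad
\kappa(t)=1-\exp\Big(-\frac{t(1-t)}{2\sigma^2}\Big)\quad\text{under (RD)}.
\]
In both cases $\kappa$ is strictly concave, $\kappa(t)=\kappa(1-t)$ and $\kappa(0)=0$. For integers $1\leq k\leq j$, set
\begin{equation}\label{param}
\rho=\frac{2k-1}{2j+1},\qquad \alpha=\frac{1+\rho}2=\frac{j+k}{2j+1},\qquad\beta=1-\alpha,\qquad D_{k,j}=\frac{\kappa(\alpha)}{\alpha}.
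\end{equation}
Under (DD), $D_{k,j}=\beta/(2\sigma^2)$, which is the Rényi divergence of order $\beta$ between $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$.

The \emph{cells} are the intervals $((l-1)/n,l/n]$, $l=1,\dots,n$. A \emph{cell function} takes values in $[0,1]$ and is constant on each cell. For any function $f$, we write
\[
A(f)=\sum_{i=1}^n(2Y_i-1)f(X_i).
\]

\subsection{Outline and contributions}

In Section \ref{sec:upper}, we first check that the exponent of least squares is $\kappa(1/2)$ for Gaussian noise (Theorem \ref{thm:lse}). We then define an estimator with values in $\U_j$ that achieves the exponent $D_{k,j}$ on $\U_k$, for all subgaussian noise (Theorem \ref{thm:upper}). The main step is a deterministic min-max inequality for unions of segments (Proposition \ref{prop}).

Section \ref{sec:lower} contains the lower bounds, for Gaussian noise. Our main result is that $\mathcal E_j(\mathcal S)=D_{1,j}$ for every $j$ and both designs (Theorem \ref{thm:main}). Under (DD), knowing that $|G|\geq\mu$ does not change this value if $\mu<1/(2j+1)$ (Theorem \ref{thm:mu}). For $k\geq2$, we find $\mathcal E_j(\U_k)$ when $j\geq2(2k-1)^2$ and we bound it on both sides otherwise (Theorem \ref{thm:k}). Section \ref{sec:disc} is a discussion, and Section \ref{sec:proofs} contains the proofs.

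\section{Deviation inequalities}\label{sec:upper}

\subsection{The least squares estimator}

Let $\hat G_n$ maximize $A(\one_{G'})$ over the unions of cells $G'$ that have at most $k$ components. This is the least squares estimator with endpoints on the grid of step $1/n$.

\begin{theorem}\label{thm:lse}
Let the design be (DD) or (RD). For all $x\geq0$,
\[
\sup_{G\in\U_k}\PP_G\big[n|\hat G_n\triangle G|\geq x\big]\leq Cn^{2k}e^{-\kappa(1/2)x}.
\]
If the noise is Gaussian, $G=[0,\theta]$ with $\theta<1$ fixed, and $\ln n\ll x_n\ll n$, then
\[
\frac1{x_n}\ln\PP_G\big[n|\hat G_n\triangle G|\geq x_n\big]\longrightarrow-\kappa(1/2).
\]
\end{theorem}

\begin{remark}
This theorem serves as a benchmark, and its upper bound follows the argument of \cite[Theorem 1]{Bru13}. The arXiv version of that paper prints the exponent as $1-e^{-1/(4\sigma^2)}$. The computation there gives $1-e^{2\sigma^2u^2-u}$ at $u=1/(4\sigma^2)$, which is $1-e^{-1/(8\sigma^2)}=\kappa(1/2)$.
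\end{remark}

\subsection{A min-max estimator}

Fix $1\leq k\leq j$. Let $\nu$ be the signed measure on $[0,1]$ that has constant density on each cell $\Delta$, with
\[
\nu(\Delta)=\frac{A(\one_\Delta)}{2\sigma^2D_{k,j}\,n}.
\]
We define
\begin{equation}\label{est}
\hat H_n^{k,j}\in\operatorname*{ArgMin}_{H\in\U_j}\ \max_{G'\in\U_k}\big\{|H\triangle G'|+\nu(G')\big\}.
\end{equation}
The classes are compact for the Nikodym distance and the criterion is continuous, so a measurable choice exists. For Gaussian noise, \eqref{est} minimizes the largest value of an exponential loss multiplied by the likelihood. Rules of this type go back at least to \cite{PS98}; the work here lies in finding the right exponent. Under (DD), $2\sigma^2D_{k,j}=\beta$, so the estimator does not depend on $\sigma$.

\begin{theorem}\label{thm:upper}
Let the design be (DD) or (RD), and let $1\leq k\leq j$. For all $x\geq0$,
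\begin{equation}\label{up1}
\sup_{G\in\U_k}\PP_G\big[n|\hat H_n^{k,j}\triangle G|\geq x\big]\leq Cn^{2j+4k}e^{-D_{k,j}x}.
\end{equation}
Moreover, for all $\mu\in(0,1)$,
\begin{equation}\label{up2}
\sup_{G\in\mathcal S(\mu)}\PP_G\big[n|\hat H_n^{1,j}\triangle G|\geq x\big]\leq C\Big(\frac{1+x}{\mu}\Big)^{2j+4}e^{-D_{1,j}x}.
\end{equation}
\end{theorem}

The right side of \eqref{up2} does not depend on $n$. Integrating it gives the following result.

\begin{corollary}
Under (DD) or (RD), for every $\mu\in(0,1)$ and $c<D_{1,j}$,
\[
\sup_{n\geq1}\ \sup_{G\in\mathcal S(\mu)}\E_G\Big[e^{cn|\hat H_n^{1,j}\triangle G|}\Big]<\infty.
\]
\end{corollary}

With $j=1$, this replaces the exponent $\mu/(256\sigma^2)$ of \cite[Theorem 9]{Bru18} by any $c<1/(6\sigma^2)$, and the tail $e^{-c\sqrt x}$ of \cite[Theorem 10]{Bru18} by an exponential one. The estimator uses neither sample splitting nor the value of $\mu$.

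\section{Optimal exponents}\label{sec:lower}

\subsection{One segment}

The next lower bound holds at each fixed level of the error. It therefore also applies to estimators tuned to that level.

\begin{theorem}\label{thm:lower}
Let the noise be Gaussian and the design be (DD) or (RD). Let $j\geq1$ and let $L$ be an integer with $1\leq L\leq n/(2j+1)$. For every estimator $\hat H$ with values in $\U_j$, there is a segment $G$ with $|G|\geq L/n$ such that, for $x=(j+1)L$,
\[
\PP_G\big[n|\hat H\triangle G|\geq x\big]\geq\exp\Big(-D_{1,j}\,x-C\sqrt x-C\frac{x^2}n\Big).
\]
Under (DD), the term $Cx^2/n$ can be omitted.
\end{theorem}

\subsubsection{On the class $\mathcal S$}

\begin{theorem}\label{thm:main}
Let the noise be Gaussian and the design be (DD) or (RD). For every $j\geq1$,
\[
\mathcal E_j(\mathcal S)=D_{1,j}=\frac{2j+1}{j+1}\,\kappa\Big(\frac{j}{2j+1}\Big),
\qquad\text{while}\qquad\mathcal E_\infty(\mathcal S)=2\kappa(1/2).
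\]
Moreover, if $\ln n\ll x_n\ll n$, then
\[
\frac1{x_n}\ln\ \inf_{\hat H}\ \sup_{G\in\mathcal S}\PP_G\big[n|\hat H\triangle G|\geq x_n\big]\longrightarrow-D_{1,j},
\]
where the infimum is over all estimators with values in $\U_j$.
\end{theorem}

By strict concavity of $\kappa$,
\[
\kappa(1/2)<D_{1,1}<D_{1,2}<\dots<2\kappa(1/2).
\]
So least squares is not optimal even among segment-valued estimators, and each additional segment brings a strict gain.

\subsubsection{On the class $\mathcal S(\mu)$}

Separating the two change-points removes the logarithm from the minimax rate \cite{Bru18}. A small separation has little or no effect on the exponent.

\begin{theorem}\label{thm:mu}
Let the noise be Gaussian, $j\geq1$ and $0<\mu<1/(2j+1)$. Under (DD), $\mathcal E_j(\mathcal S(\mu))=D_{1,j}$. Under (RD), $D_{1,j}\leq\mathcal E_j(\mathcal S(\mu))\leq D_{1,j}+C\mu$.
\end{theorem}

\subsection{Several segments}

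\begin{theorem}\label{thm:k}
Let the noise be Gaussian and the design be (DD) or (RD). For all $1\leq k\leq j$,
\begin{equation}\label{twosided}
\max\{\kappa(1/2),D_{k,j}\}\leq\mathcal E_j(\U_k)\leq\frac{2j+1}{j+k}\,\kappa(1/2).
\end{equation}
If $j\geq2(2k-1)^2$, then $\mathcal E_j(\U_k)=D_{k,j}$. Under (DD), this value is $\dfrac{j-k+1}{(4j+2)\sigma^2}$.
\end{theorem}

For $j=k$, the right side of \eqref{twosided} is $(1+\frac1{2k})\kappa(1/2)$. Hence least squares becomes optimal among $\U_k$-valued estimators as $k$ grows, whereas a factor close to $2$ can always be gained by leaving the class.

\begin{remark}
For $k\geq2$, the formula $\mathcal E_j(\U_k)=D_{k,j}$ needs some condition on $j$. Indeed, under (DD), $D_{k,j}<\kappa(1/2)$ whenever $j\leq2k-2$.
\end{remark}

\section{Conclusion and discussion}\label{sec:disc}

Table \ref{tab} collects the exponents on the class $\mathcal S$.

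\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
Estimator & (DD) & (RD)\\ \hline
Least squares & $1/(8\sigma^2)$ & $1-e^{-1/(8\sigma^2)}$\\ \hline
Best segment & $1/(6\sigma^2)$ & $\frac32\big(1-e^{-1/(9\sigma^2)}\big)$\\ \hline
Best union of $j$ segments & $j/((4j+2)\sigma^2)$ & $\frac{2j+1}{j+1}\big(1-e^{-j(j+1)/(2(2j+1)^2\sigma^2)}\big)$\\ \hline
Supremum over all estimators & $1/(4\sigma^2)$ & $2\big(1-e^{-1/(8\sigma^2)}\big)$\\ \hline
\end{tabular}
\caption{Deviation exponents for one unknown segment in Gaussian noise.}\label{tab}
\end{table}

The results can also be read as quantiles. Consider (DD), Gaussian noise and a confidence level $1-\delta$ with $\ln n\ll\ln(1/\delta)\ll n$. The smallest error that a union of $j$ segments can guarantee on $\mathcal S$ is
\[
\Big(4+\frac2j+o(1)\Big)\frac{\sigma^2\ln(1/\delta)}n,
\]
and the corresponding constant for least squares is $8$. These statements concern large deviations. They do not identify the constant in the expected risk.

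Three points are left open. We have not optimized the polynomial prefactors. We do not determine $\mathcal E_j(\mathcal S(\mu))$ for large $\mu$, nor exactly under (RD). Finally, for $k\geq2$ and $k\leq j<2(2k-1)^2$ we only have \eqref{twosided}. In particular, we do not know whether a $\U_k$-valued estimator can beat least squares for every $k$.

\section{Proofs}\label{sec:proofs}

We write $D=D_{k,j}$ and $\eps_i=(-1)^{i-1}$. For $G\in\U_k$, let $G^*$ be the union of the cells whose right endpoint lies in $G$. It has at most $k$ components, and $|G\triangle G^*|\leq2k/n$.

\subsection{Two lemmas on likelihood ratios}

The first lemma is a Chernoff bound and the second is the usual change of measure for large deviations.

\begin{lemma}\label{lem:mgf}
Let $G\in\U_k$. For a cell function $f$, set
\[
\Lambda(f)=\frac{A(f-\one_{G^*})}{2\sigma^2}+n\int_0^1\kappa(f).
\]
Then $\E_G[e^{\Lambda(f)}]\leq C$.
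\end{lemma}

\begin{proof}
Let $t=f(X_i)$ and $y=t-\one_{G^*}(X_i)$. By \eqref{subg},
\[
\E_G\big[e^{y(2Y_i-1)/(2\sigma^2)}\,\big|\,X_i\big]\leq\exp\Big(\frac{y(2\one_G(X_i)-1)+y^2}{2\sigma^2}\Big).
\]
The right side equals $e^{-t(1-t)/(2\sigma^2)}$ if $X_i\notin G\triangle G^*$, and it is always at most $e^{1/\sigma^2}$. Under (DD), no design point lies in $G\triangle G^*$, so $\E_G[e^{\Lambda(f)}]\leq1$. Under (RD), each observation contributes a factor at most $1-\int\kappa(f)+2ke^{1/\sigma^2}/n$, and we use $1+u\leq e^u$.
\end{proof}

Now let the noise be Gaussian. For a cell function $f$, let $\QQ_f$ be the following law of the sample. The design is regular under (DD), and i.i.d.\ with density proportional to $1-\kappa(f)$ under (RD). The labels are $Y_i=f(X_i)+\xi_i$. Set
\[
K(f,G)=\int_0^1\big[\kappa(f)+(\one_G-f)\kappa'(f)\big].
\]

\begin{lemma}\label{lem:tilt}
Let $G\in\U_k$ and suppose that $f=\one_G$ on all but at most $M\geq1$ cells. If an event $E$ satisfies $\QQ_f[E]\geq\delta>0$, then
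\[
\PP_G[E]\geq\frac\delta2\exp\Big(-nK(f,G)-C\sqrt{M/\delta}-CM^2/n\Big).
\]
Under (DD), the last term can be omitted.
\end{lemma}

\begin{proof}
For $v\in\{0,1\}$, we have $(y-v)^2-(y-t)^2=(t-v)(2y-1)+t(1-t)$. Hence
\[
Z:=\ln\frac{d\QQ_f}{d\PP_G}=\frac{A(f-\one_G)}{2\sigma^2}+
\begin{cases}n\int\kappa(f)&\text{under (DD)},\\ -n\ln\big(1-\int\kappa(f)\big)&\text{under (RD)}.\end{cases}
\]
Under (DD), the $\QQ_f$-mean of the first term is $n\int(\one_G-f)\kappa'(f)+O(1)$. Under (RD), it is $n\int(\one_G-f)\kappa'(f)/(1-\int\kappa(f))$, where $\int\kappa(f)\leq\kappa(1/2)\min(1,M/n)$ and $\kappa(1/2)<1$. So the mean of $Z$ is $nK(f,G)+O(1)$ in the first case and $nK(f,G)+O(M^2/n)$ in the second. In both cases its variance is at most $CM$.

Let $z$ be the mean of $Z$ plus $\sqrt{2CM/\delta}$. By Chebyshev's inequality, $\QQ_f[Z>z]\leq\delta/2$. Therefore $\PP_G[E]\geq e^{-z}\QQ_f[E\cap\{Z\leq z\}]\geq e^{-z}\delta/2$.
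\end{proof}

\subsection{Proof of Theorem \ref{thm:lse}}

\paragraph{Upper bound.} If a candidate $G'$ satisfies $A(\one_{G'})\geq A(\one_{G^*})$, then
\[
\Lambda\big((\one_{G'}+\one_{G^*})/2\big)\geq n\kappa(1/2)|G'\triangle G^*|.
\]
There are at most $Cn^{2k}$ candidates. Lemma \ref{lem:mgf}, Markov's inequality and a union bound give the claim.

\paragraph{Lower bound.} Fix $\eta\in(0,1/2)$ and let $L=\lceil(x_n+1)/(1-\eta)\rceil$. Let $G'$ be the union of $G^*$ and the next $L$ cells. Let $f$ equal $1$ on $G^*$, $t=1/2+\eta$ on $G'\setminus G^*$, and $0$ elsewhere.

Consider a candidate $G''$. Under $\QQ_f$ and given the design, $A(\one_{G''}-\one_{G'})$ is a sum of independent Gaussian variables, one for each design point in $G'\triangle G''$, with means at most $-2\eta$ and variance $4\sigma^2$. Under (RD), the design density is at least $1-\kappa(1/2)>0$. So, for both designs, this sum is nonnegative with probability at most $e^{-cn|G'\triangle G''|}$, where $c=c(\eta,\sigma)>0$.

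Since $L\gg\ln n$, a union bound gives $\QQ_f[n|\hat G_n\triangle G'|\leq\eta L]\to1$. On this event, $n|\hat G_n\triangle G|\geq(1-\eta)L-1\geq x_n$. Also, $nK(f,G)=L(\kappa(t)-t\kappa'(t))+O(1)$. Lemma \ref{lem:tilt} yields
\[
\liminf_{n\to\infty}\frac1{x_n}\ln\PP_G\big[n|\hat G_n\triangle G|\geq x_n\big]\geq-\frac{\kappa(t)-t\kappa'(t)}{1-\eta}.
\]
The right side tends to $-\kappa(1/2)$ as $\eta\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{A deterministic inequality.}
In this part, sets and functions that agree almost everywhere are identified. Step functions have finitely many jumps and are extended by zero outside their interval of definition, which is $[0,1]$ unless stated otherwise. We write $\TV(f)$ for the sum of the absolute values of the jumps of $f$, and $p(E)$ for the number of components of a finite union of intervals $E$.

Let $q=2j+4k$. Let $\mathcal F$ be the class of step functions with values in $\{0,\beta,1/2,\alpha,1\}$, with at most $q$ jumps, and such that $p(\{f>0\})+p(\{f=1\})\leq2k$.

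\begin{proposition}\label{prop}
Let $\nu$ be a signed measure on $[0,1]$ whose density is a step function. Then
\[
\min_{H\in\U_j}\max_{G\in\U_k}\big\{|H\triangle G|+\nu(G)\big\}\ \leq\ V:=\sup_{f\in\mathcal F}\Big\{\int f\,d\nu+\alpha\,|\{0<f<1\}|\Big\}.
\]
\end{proposition}

We will take for $H$ the set where a certain path increases. The path follows the distribution function of $\nu$ inside a tube, with speed at least one. If it has to turn too often, the intervals on which it crosses the tube produce an element of $\mathcal F$ with value larger than $V$. We need three lemmas.

\begin{lemma}\label{lem:split}
Let $l\geq1$ be an integer and let $h$ be a step function with values in $\{0,1,2\}$ and $\TV(h)\leq4l$. Then $h=\one_G+\one_{G'}$ for some $G,G'\in\U_l$.
\end{lemma}

\begin{proof}
List the upward jumps $u_1\leq u_2\leq\cdots$ and the downward jumps $v_1\leq v_2\leq\cdots$ with multiplicity. The two lists have the same length, at most $2l$. Since $h\geq0$, we have $u_i\leq v_i$, and $h=\sum_i\one_{[u_i,v_i]}$. Since $h\leq2$, we have $v_i\leq u_{i+2}$. Put the intervals of odd index in $G$ and the others in $G'$.
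\end{proof}

Let $\mathcal F_0$ be the class of all step functions with values in $\{0,1/2,1\}$. For $f\in\mathcal F_0$ and integers $g\geq0$, set
\[
J(f)=\int f\,d\nu+\tfrac12|\{f=\tfrac12\}|,\qquad w(g)=\sup\{J(f):f\in\mathcal F_0,\ \TV(f)\leq g\}.
\]

\begin{lemma}\label{lem:conc}
The sequence $w$ is concave, and $w(g)\leq V$ for $g\leq2k$.
\end{lemma}

\begin{proof}
If $f=(\one_{G_+}+\one_{G_-})/2$, then
\[
2J(f)\geq\big(\nu(G_+)+|G_+|\big)+\big(\nu(G_-)-|G_-|\big),\qquad\TV(f)\leq p(G_+)+p(G_-).
\]
Both are equalities for $G_+=\{f>0\}$ and $G_-=\{f=1\}$. Hence
\[
2w(g)=\max_{l+l'=g}\{w_+(l)+w_-(l')\},\qquad w_\pm(l)=\max_{G\in\U_l}\{\nu(G)\pm|G|\},
\]
where $\U_0=\{\emptyset\}$. Applying Lemma \ref{lem:split} to the sum of the indicators of a set in $\U_{l-1}$ and a set in $\U_{l+1}$ gives $w_\pm(l-1)+w_\pm(l+1)\leq2w_\pm(l)$. So $w_+$ and $w_-$ are concave. The increments of $2w$ are then those of $w_+$ and $w_-$, merged in nonincreasing order, so $w$ is concave.

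If $f\in\mathcal F_0$ and $\TV(f)\leq2k$, then $f$ has at most $4k$ jumps and belongs to $\mathcal F$. Since $\alpha\geq1/2$, we get $J(f)\leq V$.
\end{proof}

Let $N(t)=\nu([0,t])$. The idea of a path in a tube around $N$ is borrowed from the taut string method \cite{MvdG97,DK01}. Here the path is also required to have speed at least one.

\begin{lemma}\label{lem:path}
For every $\lambda>0$, there are a continuous piecewise affine function $W$ on $[0,1]$, integers $r,g\geq0$ and a function $f_0\in\mathcal F_0$ with the following properties.
\begin{itemize}
\item[(a)] $N-\lambda\leq W\leq N$, $|W'|\geq1$ almost everywhere, and $\{W'>0\}\in\U_r$.
\item[(b)] $\TV(f_0)\leq g$ and $\int_0^1(W')_+\leq J(f_0)-g\lambda/2$.
\item[(c)] If $r\geq1$, then $g\geq1$ and there are points $0\leq a_1<\dots<a_{2r}\leq1$ such that all but at most $g-1$ of the intervals $I_i=[a_i,a_{i+1}]$, $1\leq i<2r$, satisfy
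\begin{equation}\label{good}
f_0=\tfrac12\text{ on }I_i\qquad\text{and}\qquad\eps_i\nu(I_i)+|I_i|\geq\lambda.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the points $a_i$.} Extend $N$ continuously to $[0,T]$, with slope $-2$ on $[1,T]$, where $T$ is so large that
\begin{equation}\label{T}
N(T)+T<\min_{t\in[0,1]}\{N(t)+t\}-\lambda.
\end{equation}
In particular $T>1+\lambda$. Let $F_i(t)=t+\eps_iN(t)$ and $b_0=0$. Given $b_{i-1}$, let $b_i$ be the first $t\in[b_{i-1},T]$ at which $F_i(t)-\min_{[b_{i-1},t]}F_i=\lambda$, and let $a_i$ be a minimizer of $F_i$ on $[b_{i-1},b_i]$. If there is no such $t$, set $a_i=b_i=T$ and stop.

The procedure stops because $N$ is Lipschitz. Suppose that $i$ is odd and is not the last index. Then $b_i\leq1$, because $F_i$ decreases on $[1,T]$. Since $F_{i+1}$ has slope $3$ on $[1,T]$, the index $i+1$ is not the last one either, and $a_{i+1}\leq1$. So the last index is odd, say $2r+1$. By \eqref{T}, $T$ minimizes $F_{2r+1}$ on $[0,T]$. Thus, for all $i\leq2r+1$,
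\begin{equation}\label{stop}
F_i(t)\geq F_i(a_i)\quad\text{and}\quad F_i(t)-F_i(s)\leq\lambda\qquad\text{for }b_{i-1}\leq s\leq t\leq b_i.
\end{equation}
For $i\leq2r$, we also have $F_i(b_i)=F_i(a_i)+\lambda$ and $a_i<b_i\leq a_{i+1}$.

\emph{Step 2: the path.} On $[0,a_1]$, let $W(t)=\min_{[0,t]}F_1-t$. On this interval, $N-\lambda\leq W\leq N$ and $W'\leq-1$. Moreover $W(a_1)=N(a_1)$.

Fix $1\leq i\leq2r$ and write $a=a_i$, $b=b_i$, $a'=a_{i+1}$ and $I_i=[a,a']$. Let $\tilde N=N$ if $i$ is odd and $\tilde N=\lambda-N$ if $i$ is even. We define $\tilde W=\eps_iW$ on $I_i$. For both parities, the condition $N-\lambda\leq W\leq N$ reads $\tilde N-\lambda\leq\tilde W\leq\tilde N$.

The functions $u(t)=\tilde N(t)+t$ and $v(t)=\tilde N(t)-t$ equal $F_i$ and $-F_{i+1}$ up to additive constants. By \eqref{stop},
\begin{align}
&u(a)\leq u(t)\leq u(a)+\lambda=u(b)&&\text{for }a\leq t\leq b,\label{u}\\
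&v(s)\leq v(a')\quad\text{and}\quad v(t)\geq v(s)-\lambda&&\text{for }b\leq s\leq t\leq a'.\label{v}
\end{align}
For $t\in I_i$, set
\[
R(t)=\min\Big\{v(a')-\lambda,\ \min_{[t,a']}v\Big\},\qquad\tilde W(t)=\max\{u(a)-t,\ R(t)+t\}.
\]
The function $R$ is nondecreasing. So $\tilde W$ first has slope $-1$ and then has slope at least $1$, where either phase may be empty.

We check that $\tilde W$ stays in the tube. Since $R\leq v$, we have $R(t)+t\leq\tilde N(t)$ on $I_i$. On $[a,b]$, \eqref{u} gives $\tilde N(t)-\lambda\leq u(a)-t\leq\tilde N(t)$, which settles this interval. On $[b,a']$, \eqref{v} gives $R(t)+t\geq\tilde N(t)-\lambda$. At $t=b$ the last quantity equals $u(a)-b$. Hence $\tilde W(t)=R(t)+t$ on $[b,a']$, which settles this interval too.

At the endpoints,
\begin{equation}\label{ends}
\tilde W(a)=\tilde N(a),\qquad\tilde W(a')=\tilde N(a')-\lambda.
\end{equation}
So $W(a_i)=N(a_i)$ for odd $i$ and $W(a_i)=N(a_i)-\lambda$ for even $i$, from both sides. The pieces therefore form a continuous function on $[0,T]$. It decreases and then increases on each odd interval $I_i$, and does the opposite on each even one. This proves (a).

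\emph{Step 3: the function $f_0$.} If $r=0$, take $g=0$ and $f_0=0$. Assume that $r\geq1$. With the notation of Step 2, call $i$ \emph{steep} if $\min_{I_i}v<v(a')-\lambda$.

If $i$ is not steep, then $R$ is constant and $|W'|=1$ on $I_i$. By \eqref{ends},
\begin{equation}\label{plain}
\eps_i\big(N(a')-N(a)\big)-\lambda=\tilde W(a')-\tilde W(a)\geq-|I_i|.
\end{equation}
If $i$ is steep, let $c_i$ minimize $v$ on $I_i$. Then $R=v(c_i)$ on $[a,c_i]$, so $|W'|=1$ there. Also $\tilde W(c_i)=R(c_i)+c_i=\tilde N(c_i)$. Hence $\eps_iW'\geq1$ on $[c_i,a']$ and, by \eqref{ends},
\begin{equation}\label{steep}
\eps_i\int_{c_i}^{a_{i+1}}(N'-W')=\lambda.
\end{equation}
For $i=2r$, we have $v(t)=\lambda-N(t)-t$, $a\leq1$ and $a'=T$. By \eqref{T}, this index is steep. Since $v$ increases on $[1,T]$, we have $c_{2r}\leq1$.

Let $g\geq1$ be the number of steep indices, and set
\[
f_0=\tfrac12\one_{[a_1,T]}+\tfrac12\sum_{i\text{ steep}}\eps_i\one_{[c_i,a_{i+1}]}.
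\]
The first term and the term $i=2r$ add up to $\frac12\one_{[a_1,c_{2r}]}$. So $f_0$ vanishes outside $[0,1]$, belongs to $\mathcal F_0$, and satisfies $\TV(f_0)\leq g$. Property (c) follows from \eqref{plain}.

Finally, $W'\leq-1$ where $f_0=0$, $|W'|=1$ where $f_0=1/2$, and $W'\geq1$ where $f_0=1$. Thus $(W')_+=f_0W'+\frac12\one(f_0=\frac12)$. Since $N=W$ at $a_1$ and at $T$, \eqref{steep} gives $\int f_0(N'-W')=g\lambda/2$. These two identities prove (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Fix $V'>V$. It is enough to find $H\in\U_j$ such that $|H\triangle G|+\nu(G)\leq V'$ for all $G\in\U_k$. For integers $l\geq0$, let
\[
\psi(l)=w(l)+(k-l/2)\lambda,\qquad\text{where}\quad\lambda=\min_{0\leq l<2k}\frac{V'-w(l)}{k-l/2}.
\]
By Lemma \ref{lem:conc}, $\lambda>0$, $\psi$ is concave and $\psi(2k)<V'$. By the choice of $\lambda$, the maximum of $\psi(l)$ over $l<2k$ is $V'$. Hence
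\begin{equation}\label{psi}
\max_{l\geq0}\psi(l)=V',\qquad\psi(l)<V'\text{ for all }l\geq2k.
\end{equation}

Apply Lemma \ref{lem:path} with this $\lambda$. Let $H=\{W'>0\}$ and $U=\int_0^1(W')_+$. Since $0\leq N-W\leq\lambda$, summation by parts gives, for every step function $f$,
\begin{equation}\label{parts}
\int f\,d\nu\leq\int fW'+\frac\lambda2\TV(f).
\end{equation}
Let $G\in\U_k$. Since $|W'|\geq1$, we have $\one_{H\triangle G}+\one_GW'\leq(W')_+$. By \eqref{parts}, (b) and \eqref{psi},
\begin{equation}\label{chain}
|H\triangle G|+\nu(G)\leq U+k\lambda\leq J(f_0)+(k-g/2)\lambda\leq\psi(g)\leq V'.
\end{equation}

It remains to show that $r\leq j$. Every $f\in\mathcal F_0$ satisfies $fW'+\frac12\one(f=\frac12)\leq(W')_+$, again because $|W'|\geq1$. By \eqref{parts}, $w(l)\leq U+l\lambda/2$ for every $l$. Hence $V'=\max\psi\leq U+k\lambda$, and the last three inequalities in \eqref{chain} are equalities. In view of \eqref{psi},
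\[
g<2k\qquad\text{and}\qquad J(f_0)+(k-g/2)\lambda=V'.
\]

Suppose that $r\geq j+1$. By (c), the set $S$ of indices $i\leq2j+1$ that satisfy \eqref{good} has at least $2j+2-g$ elements. Let
\[
f=f_0+\frac\rho2\sum_{i\in S}\eps_i\one_{I_i}.
\]
This function has at most $2g+2j+2\leq q$ jumps. Since $\rho<1$, we have $\{f>0\}=\{f_0>0\}$ and $\{f=1\}=\{f_0=1\}$. So $f\in\mathcal F$, and
\[
V\geq\int f\,d\nu+\alpha|\{0<f<1\}|\geq J(f_0)+\frac\rho2\sum_{i\in S}\big(\eps_i\nu(I_i)+|I_i|\big)\geq J(f_0)+\frac\rho2(2j+2-g)\lambda.
\]
Since $g\geq1$, we have $\rho(2j+2-g)=2k-1-\rho(g-1)\geq2k-g$. We obtain $V\geq V'$, a contradiction.
\end{proof}

\paragraph{On the class $\U_k$.}
Now let $\nu$ be the measure in \eqref{est}, and let $\mathcal F^{(n)}$ be the set of cell functions in $\mathcal F$. It has at most $Cn^q$ elements.

The supremum $V$ is attained on $\mathcal F^{(n)}$. Indeed, if a jump of $f$ lies inside a cell, the objective is locally affine in its position. We can move it, without decreasing the objective, until it meets a grid point or another jump. The function stays in $\mathcal F$, and the number of jumps off the grid decreases.

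Let $G\in\U_k$. By Proposition \ref{prop}, $|\hat H_n^{k,j}\triangle G^*|\leq V-\nu(G^*)$. We multiply by $nD$ and use $\alpha D=\kappa(\alpha)=\kappa(\beta)\leq\kappa(1/2)$, which gives
\[
nD\,|\hat H_n^{k,j}\triangle G^*|\leq\max_{f\in\mathcal F^{(n)}}\Lambda(f).
\]
Therefore
\begin{equation}\label{union}
\PP_G\big[n|\hat H_n^{k,j}\triangle G|\geq x\big]\leq\sum_{f\in\mathcal F^{(n)}}\PP_G\big[\Lambda(f)\geq D(x-2k)\big].
\end{equation}
Lemma \ref{lem:mgf} and Markov's inequality now give \eqref{up1}.

\paragraph{On the class $\mathcal S(\mu)$.}
Let $k=1$ and $G\in\mathcal S(\mu)$. For $f\in\mathcal F^{(n)}$, let $\ell(f)$ be the number of cells on which $f\neq\one_{G^*}$. By strict concavity, there is $\gamma=\gamma(\sigma,j)>0$ such that $\kappa((t+v)/2)\geq\kappa(t)/2+\gamma$ whenever $v\in\{0,1\}$ and $t\in\{0,\beta,1/2,\alpha,1\}\setminus\{v\}$. Hence
\[
\tfrac12\Lambda(f)\leq\Lambda\big((f+\one_{G^*})/2\big)-\gamma\ell(f),
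\]
and $\E_G[e^{\Lambda(f)/2}]\leq Ce^{-\gamma\ell(f)}$ by Lemma \ref{lem:mgf}. Let $\tau=1/(1+x)$. By Hölder's inequality, $\E_G[e^{(1-\tau/2)\Lambda(f)}]\leq Ce^{-\gamma\tau\ell(f)}$. So the term of index $f$ in \eqref{union} is at most $Ce^{-Dx}e^{-\gamma\tau\ell(f)}$.

We claim that, for all $y\geq0$,
\begin{equation}\label{count}
\#\{f\in\mathcal F^{(n)}:\ell(f)\leq y\}\leq C\big((1+y)/\mu\big)^q.
\end{equation}
If $y\geq n|G^*|$, then $n\leq(y+2)/\mu$, and the claim follows from $\#\mathcal F^{(n)}\leq Cn^q$. Suppose that $\ell(f)\leq y<n|G^*|$. Then $f=1$ on some cell of $G^*$. The sets $\{f=1\}$ and $\{f>0\}$ are nonempty and have at most two components in total, so both are intervals. The first contains all but at most $y$ cells of $G^*$. The second meets $G^*$ and contains at most $y$ other cells. So all jumps of $f$ lie within distance $(y+1)/n$ of an endpoint of $G^*$, and \eqref{count} follows.

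By \eqref{count},
\[
\sum_{f\in\mathcal F^{(n)}}e^{-\gamma\tau\ell(f)}=\gamma\tau\int_0^\infty e^{-\gamma\tau y}\,\#\{f:\ell(f)\leq y\}\,dy\leq C(\mu\tau)^{-q}.
\]
This proves \eqref{up2}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:blocks}

We set up the construction for general $k\leq j$, since it is used again for Theorem \ref{thm:k}. Let $m=2j+1$ and $mL\leq n$. We rescale $[0,1]$ by the factor $n/L$, and write $\|\cdot\|=(n/L)|\cdot|$ for the rescaled length. Integrals written explicitly in this subsection and in Section \ref{sec:last} are in the rescaled variable.

The \emph{blocks} are $B_i=[i-1,i]$, $i=1,\dots,m$. Each consists of $L$ cells. Let $\chi=\eps_i$ on $B_i$. Let $f$ be the cell function equal to $(1+\rho\chi)/2$ on the blocks and to $0$ elsewhere. Thus $f=\alpha$ on odd blocks and $f=\beta$ on even blocks.

On $[0,m]$, we have $\kappa(f)=\alpha D$ and $\kappa'(f)=-\chi\kappa'(\beta)$. Moreover $m\alpha=j+k$ and $\int f\chi=(1+\rho m)/2=k$. So, for $G\subseteq[0,m]$,
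\begin{equation}\label{KL}
nK(f,G)=LD\,x_d(G),\qquad\text{where}\quad x_d(G)=j+k+d\Big(k-\int_G\chi\Big),\quad d=\frac{\kappa'(\beta)}D.
\end{equation}
For any $H\in\U_j$, there are points $0=t_0\leq t_1\leq\dots\leq t_m=m$ such that, up to a null set,
\begin{equation}\label{rep}
H\cap[0,m]=\bigcup_{i\text{ even}}P_i,\qquad P_i=[t_{i-1},t_i].
\end{equation}

Now let $k=1$. Let $\mathcal G$ be the family of segments that are unions of blocks and whose first and last blocks are odd. Every $G\in\mathcal G$ has $\int_G\chi=1$, so $x_d(G)=j+1$. We claim that
\begin{equation}\label{far}
\max_{G\in\mathcal G}\|H\triangle G\|\geq j+1\qquad\text{for all }H\in\U_j.
\end{equation}
Let $i\geq1$ be the first index with $t_i\geq i$. Then $B_i\subseteq P_i$. If $i$ is odd, $H$ misses $B_i$, and we take $G=[0,m]$ and $G'=B_i$. If $i$ is even, $H$ contains $B_i$, and we take $G=[0,i-1]$ and $G'=[i,m]$. In both cases $G,G'\in\mathcal G$. Almost every point of $[0,m]\setminus B_i$ lies in exactly one of $H\triangle G$ and $H\triangle G'$, and almost every point of $B_i$ lies in both. Hence $\|H\triangle G\|+\|H\triangle G'\|\geq m+1=2j+2$, which proves \eqref{far}.

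By \eqref{far}, some $G\in\mathcal G$ satisfies $\QQ_f[n|\hat H\triangle G|\geq(j+1)L]\geq1/\#\mathcal G$. This segment has length at least $L/n$, and $\#\mathcal G$ depends only on $j$. Lemma \ref{lem:tilt} with $M=mL$, together with \eqref{KL}, concludes the proof. \hfill$\blacksquare$

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:mu}}

By Theorem \ref{thm:upper}, the exponent $D_{1,j}$ is achieved on $\mathcal S$, hence on $\mathcal S(\mu)$. The limit in Theorem \ref{thm:main} follows from \eqref{up1} and Theorem \ref{thm:lower} with $L=\lceil x_n/(j+1)\rceil$. Taking $x_n=\sqrt n$ and comparing with $(*)$ gives $\mathcal E_j(\mathcal S)\leq D_{1,j}$.

Letting $j\to\infty$ gives $\mathcal E_\infty(\mathcal S)\geq2\kappa(1/2)$. For the converse, take $L=\lfloor\sqrt n\rfloor$, $G_1=[0,0]$, $G_2=[0,2L/n]$ and $f=\frac12\one_{G_2}$. Every set is at distance at least $L/n$ from $G_1$ or from $G_2$, and $nK(f,G_1)=nK(f,G_2)=2L\kappa(1/2)$. Lemma \ref{lem:tilt} with $\delta=1/2$ shows that no exponent larger than $2\kappa(1/2)$ is achieved.

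For the upper bounds on $\mathcal E_j(\mathcal S(\mu))$, apply Theorem \ref{thm:lower} with $L=\lceil\mu n\rceil$, which is at most $n/(2j+1)$ for large $n$. The resulting segment belongs to $\mathcal S(\mu)$, and $x^2/n\leq C\mu x$ for large $n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:k}}\label{sec:last}

The left inequality in \eqref{twosided} follows from Theorems \ref{thm:lse} and \ref{thm:upper}. For the other statements, we keep the notation of Section \ref{sec:blocks}, and we define $x_d$ by the formula in \eqref{KL} for every $d\geq0$.

\begin{lemma}\label{lem:geo}
Assume that $d=0$, or that $j\geq2(2k-1)^2$ and $0<d\leq\rho/\beta$. Then, for every $H\in\U_j$, there is a union $G\subseteq[0,m]$ of at most $k$ segments such that $\|H\triangle G\|\geq x_d(G)$.
\end{lemma}

\begin{proof}
Write $H$ as in \eqref{rep}. Let $k'=2k-1$ and
\[
z_i=\frac1{1+d}\int_{P_i}(1+d\eps_i\chi)-1,\qquad i=1,\dots,m.
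\]
Let $S$ be a set of $k'$ indices. The function $\one_{[0,m]}+\sum_{i\in S}\eps_i\one_{P_i}$ has values in $\{0,1,2\}$ and total variation at most $4k$. By Lemma \ref{lem:split}, it equals $\one_G+\one_{G'}$, where $G,G'\subseteq[0,m]$ have at most $k$ components. Counting points as in the proof of \eqref{far}, and using $\int_0^m\chi=1$, we get
\begin{align*}
\|H\triangle G\|+\|H\triangle G'\|&\geq m+\sum_{i\in S}\|P_i\|,\\
x_d(G)+x_d(G')&=m+(1+d)k'-d\sum_{i\in S}\eps_i\int_{P_i}\chi.
\end{align*}
The difference of the right sides is $(1+d)\sum_{i\in S}z_i$. It therefore suffices to show that the $k'$ largest $z_i$ have a nonnegative sum.

Let $\vartheta=2d/(1+d)$. If $d>0$, our assumptions give $\vartheta\leq\vartheta_0:=2k'/(j+k)<1$. Let $e_i=t_i-i$, so that $e_0=e_m=0$, and write $e_i^+$ and $e_i^-$ for its positive and negative parts. The part of $P_i$ on which $\chi\neq\eps_i$ lies outside $B_i$, so its length is at most $e_i^++e_{i-1}^-$. Hence
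\[
z_i\geq e_i-e_{i-1}-\vartheta(e_i^++e_{i-1}^-).
\]
For positive weights $\omega_1,\dots,\omega_m$, it follows that
\[
\sum_{i=1}^m\omega_iz_i\geq\sum_{i=1}^{m-1}\Big[e_i^+\big((1-\vartheta)\omega_i-\omega_{i+1}\big)+e_i^-\big((1-\vartheta)\omega_{i+1}-\omega_i\big)\Big].
\]
Choose the weights so that $\omega_{i+1}=(1-\vartheta)\omega_i$ if $e_i\geq0$, $\omega_i=(1-\vartheta)\omega_{i+1}$ if $e_i<0$, and the largest weight, say $\omega_{i_0}$, equals $1$. Then $\sum\omega_iz_i\geq0$. Moreover $\omega_i\geq(1-\vartheta)^{|i-i_0|}$, so $\sum\omega_i\geq\sum_{l=0}^{m-1}(1-\vartheta)^l$.

If $d=0$, this sum is $m\geq k'$. If $d>0$, we use $m\vartheta_0\geq2k'$, $j+k\geq2k'^2+1$ and $e^{2k'}\geq2k'^2+1$, which give
\[
\sum_{i=1}^m\omega_i\geq\frac{1-e^{-m\vartheta_0}}{\vartheta_0}\geq\frac{2k'^2+1}{2k'}\big(1-e^{-2k'}\big)\geq k'.
\]
In both cases we can scale the weights down so that they lie in $[0,1]$ and sum to $k'$. The sum of the $k'$ largest $z_i$ is then at least $\sum\omega_iz_i\geq0$.
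\end{proof}

Suppose that $j\geq2(2k-1)^2$, and let $f$ and $d$ be as in \eqref{KL}. Under (DD), $d=\rho/\beta$. Under (RD), $d=(\rho/\beta)\,u/(e^u-1)$ with $u=\alpha\beta/(2\sigma^2)$. So Lemma \ref{lem:geo} applies in both cases.

Fix $\eta\in(0,1)$. Among the unions of at most $k$ segments of $[0,m]$, choose a finite net $\mathcal G_\eta$ of mesh $\eta/(1+d)$ for the rescaled Nikodym distance. It does not depend on $n$ or $L$. The map $x_d$ is $d$-Lipschitz. It is at least $j+k\geq1$ on these unions, because the integral of $\chi$ over a segment is at most $1$. By Lemma \ref{lem:geo}, for every $H\in\U_j$ there is $G\in\mathcal G_\eta$ with
\[
\|H\triangle G\|\geq x_d(G)-\eta\geq(1-\eta)x_d(G).
\]

Let $\hat H_n$ take values in $\U_j$ and achieve the exponent $c$ on $\U_k$. Take $L=\lfloor\sqrt n\rfloor$. For each large $n$, there is $G\in\mathcal G_\eta$ such that the event $\{n|\hat H_n\triangle G|\geq(1-\eta)Lx_d(G)\}$ has $\QQ_f$-probability at least $1/\#\mathcal G_\eta$. By Lemma \ref{lem:tilt} and \eqref{KL}, its $\PP_G$-probability is at least $\exp(-LDx_d(G)-o(L))$. Comparing with $(*)$ gives $c(1-\eta)\leq D$. Letting $\eta\to0$, we obtain $\mathcal E_j(\U_k)\leq D_{k,j}$.

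Finally, let $j\geq k$ be arbitrary. We repeat the argument with $f=\frac12\one_{[0,m]}$ and $d=0$. For $G\subseteq[0,m]$, identity \eqref{KL} is replaced by
\[
nK(f,G)=Lm\,\kappa(1/2)=L\,\frac{2j+1}{j+k}\,\kappa(1/2)\,x_0(G).
\]
This gives the right inequality in \eqref{twosided}. \hfill$\blacksquare$

\end{document}
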